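# Discrete fictitious play can sweep a segment of equilibria in 4×4 games with the parallel property

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2012) showed that if a game has the parallel property and a set of completely mixed equilibria of codimension 2, then all cyclic paths of continuous-time fictitious play select the same equilibrium. We ask how much of this carries over to discrete time. We construct symmetric 4×4 games satisfying his hypotheses in which, for almost every initial belief in a nonempty open set, discrete fictitious play never meets a tie and approaches the segment of equilibria at rate $1/t$, but does not converge. Its limit set omits the selected equilibrium and can be made to cover as large a fraction of the segment as we like. These games have irrational payoffs and are not zero-sum. Among the symmetric games of Berger's class whose best responses wind around the equilibrium set through all strategies, we prove that both features, and at least four strategies, are necessary for nonconvergence without ties.

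*Journal of Economic Literature* classification numbers: C72, C73.

**Key words** Fictitious Play, Equilibrium Selection, Parallel Property, Interval Translation Maps.

## 1 Introduction

Under fictitious play (Brown, 1951), each player chooses in every period a best response to the average of the opponent's past play. Robinson (1951) showed that these averages approach the set of equilibria in zero-sum games, and Shapley (1964) that in other games they need not. If the equilibria form a continuum, one may also ask whether the averages settle at a point, and at which.

For continuous-time fictitious play (CFP), Berger (2012, Theorem 3) gave an answer that extends his work on role games (Berger, 2001). Suppose that the completely mixed equilibria form a set of codimension 2. Suppose also that the game has the *parallel property*: the hyperplane on which play switches between two best responses is parallel to the line joining them. Then one equilibrium attracts all cyclic CFP paths.

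Convergence results for CFP can often be transferred to discrete fictitious play (DFP), see Hofbauer (1995), Harris (1998), and Benaïm et al. (2005). These methods concern attracting sets, however, and do not distinguish between the points of a continuum of completely mixed equilibria. We show that Berger's theorem can fail almost completely in discrete time.

We work with *winding games*. These are symmetric games satisfying Berger's hypotheses in which every CFP path outside the equilibrium set $L$ cycles through all pure strategies, and hence converges to the selected equilibrium $\mathbf x^*$. Our main result provides 4×4 winding games in which $L$ is a segment and DFP accumulates on all but an arbitrarily small fraction of $L$, though not at $\mathbf x^*$. This happens without ties, for almost every initial belief in a nonempty open set. There is such a set however much weight the initial belief carries.

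Little room is left for a worse example. In every winding game DFP approaches $L$. It converges to $\mathbf x^*$ if there are three strategies or if the game is zero-sum. If the payoffs are rational, every path without ties converges to some equilibrium. Our nonconvergent examples need carefully chosen payoffs, but convergence to an equilibrium other than $\mathbf x^*$ occurs on an open set of 4×4 winding games.

The closest earlier result we know is due to Moon (2026). He considers zero-sum bimatrix games without strictly dominated strategies in which one player's equilibrium set has full dimension and is completely mixed. He proves that this player's averages cannot converge to a point if they start outside that set. The opponent's equilibrium strategy is then pure, so Berger's theorem does not apply. The nonconvergence example of Monderer and Sela (1996) rests on ties.

Our mechanism is different. We find an interval translation map inside the discrete process and adapt the inducing scheme of Bruin and Troubetzkoy (2003) to it.

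Section 2 introduces winding games and states what remains true in discrete time. Section 3 presents the interval maps. The main result and three examples are in Section 4. Section 5 treats zero-sum games, and Section 6 sums up. The longer proofs are in the appendix.

## 2 Fictitious Play

### 2.1 Notation

Let $A$ be the $n\times n$ payoff matrix of a symmetric game. Let $S_n$ be the simplex of mixed strategies, with vertices $\mathbf e_1,\dots,\mathbf e_n$, and let $BR(\mathbf x)$ be the set of pure strategies $i$ maximizing $(A\mathbf x)_i$. As in Berger (2012), both players start from the same belief and make the same moves, and equilibrium means symmetric Nash equilibrium.

A *DFP path* with initial belief $\mathbf x(t_0)\in S_n$ and initial weight $t_0\ge1$ is a sequence with

$$\mathbf x(t+1)=\frac{t\,\mathbf x(t)+\mathbf e_{i(t)}}{t+1},\qquad i(t)\in BR(\mathbf x(t)),\qquad t=t_0,t_0+1,\dots$$

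The usual choice is $t_0=1$. A large $t_0$ makes all steps small. The path is *tie-free* if $BR(\mathbf x(t))$ is always a singleton. Its *limit set* is its set of accumulation points.

A *CFP path* solves $\dot{\mathbf x}=(\mathbf b-\mathbf x)/t$, where $\mathbf b(t)$ is a possibly mixed best response to $\mathbf x(t)$. "Almost every" refers to Lebesgue measure, and the constants in convergence rates may depend on the game and the path.

### 2.2 Winding Games

Take rays $R_1,\dots,R_n$ from the origin of $\mathbb R^2$, in counterclockwise order, which cut the plane into closed cones of angle less than $\pi$. Let $C_i$ be the cone between $R_{i-1}$ and $R_i$, with indices modulo $n$. Given vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^2$, write $V\mathbf x=\sum_jx_j\mathbf v_j$.

**Definition 1** *A symmetric game is a* winding game *if rays and vectors can be chosen such that, for all $i$,*

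*(i) $i\in BR(\mathbf x)$ if and only if $V\mathbf x\in C_i$;*

*(ii) $\det(Y,\mathbf v_i)>0$ for all $Y\in C_i\setminus\{0\}$;*

*(iii) $\mathbf v_{i+1}-\mathbf v_i$ is parallel to $R_i$ or zero.*

*Remark:* Condition (iii) is the parallel property. It concerns pairs of strategies that are simultaneously best responses outside the equilibrium set, as in Berger's role games. Imposed on all pairs, the property would give $a_{ij}+a_{ji}=a_{ii}+a_{jj}$ and leave only zero-sum games, up to constants added to the columns.

Any rays and vectors satisfying (ii) and (iii) come from a game. Take the convex polygon whose vertices are the unit vectors on the rays. Let strategy $i$ earn against $\mathbf x$ the value at $V\mathbf x$ of the linear form that equals 1 on the side lying in $C_i$. Then (i) holds.

In a winding game, put $H(Y)=\det(Y,\mathbf v_i)$ for $Y\in C_i$. By (iii) this function is continuous, and by (ii) it lies between two positive multiples of $|Y|$. It is the analogue of the familiar conserved quantity of zero-sum games (Hofbauer, 1995; van Strien, 2011), but it need not be convex. Let $\mathbf p_i$ be the point of $R_i$ with $H(\mathbf p_i)=1$. Then

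$$\mathbf p_i-\mathbf p_{i-1}=\tau_i\mathbf v_i,\qquad \tau_i=\det(\mathbf p_{i-1},\mathbf p_i)>0 .$$

Hence the completely mixed strategy

$$\mathbf x^*=(\tau_1,\dots,\tau_n)/(\tau_1+\dots+\tau_n)$$

satisfies $V\mathbf x^*=0$. Since the $\mathbf v_i$ span the plane, $V$ maps the affine hull of $S_n$ onto it.

The equilibrium set is $L=\{\mathbf x\in S_n:V\mathbf x=0\}$, which has codimension 2. Indeed, all strategies are best responses on $L$, while an equilibrium with $Y=V\mathbf x\ne0$ would give $0=\det(Y,Y)=\sum_ix_i\det(Y,\mathbf v_i)>0$. We also have

$$\operatorname{dist}(\mathbf x,L)=O(|V\mathbf x|).\tag{1}$$

To see this, project $\mathbf x$ onto the affine hull of $L$ and mix the result with $\mathbf x^*$ to restore nonnegativity.

Along a CFP path starting outside $L$, the point $Y(t)=tV\mathbf x(t)$ has velocity $\mathbf v_i$ inside $C_i$ and crosses the rays transversally. It runs periodically around a level polygon of $H$, spending a time proportional to $\tau_i$ in $C_i$. So every such path is cyclic and converges to $\mathbf x^*$. This is the equilibrium selected in Berger's theorem.

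### 2.3 Discrete Paths in Winding Games

Along a DFP path, $Y(t)=tV\mathbf x(t)$ satisfies

$$Y(t+1)=Y(t)+\mathbf v_{i(t)},\qquad Y(t)\in C_{i(t)}.\tag{2}$$

The path now overshoots the rays, and $H$ is no longer conserved. The following facts survive.

**Theorem 1** *Consider a DFP path in a winding game.*

*(a) We have $\operatorname{dist}(\mathbf x(t),L)=O(t^{-1/2})$. In particular, $\mathbf x(t)\to\mathbf x^*$ if $n=3$.*

*(b) If $|Y(t)|\to\infty$, then $\mathbf x(t)\to\mathbf x^*$.*

*(c) If the payoffs are rational and the path is tie-free, then it converges to a point of $L$.*

*Proof* See appendix.

## 3 Interval Translation Maps

An interval translation map cuts an interval into finitely many pieces and shifts each of them, with overlaps allowed (Boshernitzan and Kornfeld, 1995). We use such maps to generate sequences of moves.

A *word* is a finite sequence of pure strategies. Products and powers of words denote concatenation. For a nonempty word $\omega$, let $|\omega|$ be its length and let its *share* $\rho(\omega)$ be the relative frequency of strategy 3 in it.

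Given numbers $\lambda_0>\lambda_1>\lambda_2>0$ and nonempty words $\alpha,\beta,\gamma$, consider the following map of $(-\lambda_0,\lambda_0)$ into itself. It writes a word at each step:

$$T(y)=\begin{cases}
y-2\lambda_1 & \text{on }(\lambda_1,\lambda_0),\text{ writing }\alpha,\\
y-\lambda_0-\lambda_2 & \text{on }(\lambda_2,\lambda_1),\text{ writing }\beta,\\
y+\lambda_0-\lambda_2 & \text{on }(-\lambda_0,\lambda_2),\text{ writing }\gamma .
\end{cases}\tag{3}$$

All but countably many orbits avoid $\lambda_1$ and $\lambda_2$, and so write an infinite sequence. Modulo $2\lambda_0$, the map is a double rotation in the sense of Suzuki et al. (2005).

**Theorem 2** *Let $\alpha,\beta,\gamma$ be nonempty words and let $\delta>0$. There are numbers $\lambda_0>\lambda_1>\lambda_2>0$ and $s_0,s_1$, with*

$$|s_0-\rho(\alpha)|<\delta,\qquad |s_1-\rho(\beta\gamma)|<\delta,$$

*such that the following holds for almost every $y$. The accumulation points of the shares of the initial segments of the sequence written from $y$ form exactly the closed interval with endpoints $s_0$ and $s_1$.*

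*Proof* See appendix.

The conclusion is unchanged if $\lambda_0,\lambda_1,\lambda_2$ are multiplied by a common positive factor.

The inducing scheme in the proof, and the use of rapidly growing coefficients, follow Bruin and Troubetzkoy (2003), who build on Keane (1977). For a related family they obtain two ergodic measures on a Cantor set of Lebesgue measure zero. We need a statement about Lebesgue-typical points instead, of the kind that Hofbauer and Keller (1990) proved for quadratic maps.

## 4 The Main Result

For $a>b>1$ put $\sigma=(a+b)/2$ and $f=(a-b)/2$. Let $G(a,b)$ be the symmetric game with payoff matrix

$$A=\begin{bmatrix}0&-2&-b-1&a+1\\ 1&-1&-1&1\\ 0&0&0&0\\ -\sigma-1&\sigma-1&f&f\end{bmatrix}.$$

Choose

$$\mathbf v_1=(-1,1),\quad \mathbf v_2=(-1,-1),\quad \mathbf v_3=(-b,-1),\quad \mathbf v_4=(a,1).$$

If $V\mathbf x=(u,w)$, then $A\mathbf x=(u+w,\;w,\;0,\;u-\sigma w)$. The best response cones are therefore

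$$C_1=\{u\ge0,\ w\ge0\},\qquad C_2=\{u\le0,\ w\ge0\},$$
$$C_3=\{u\le\sigma w,\ w\le0\},\qquad C_4=\{u\ge\sigma w,\ w\le0\}.$$

The points $\mathbf p_1=(0,1)$, $\mathbf p_2=(-1,0)$, $\mathbf p_3=(-\sigma,-1)/f$ and $\mathbf p_4=(1,0)$ satisfy $\det(\mathbf p_i,\mathbf v_i)=\det(\mathbf p_i,\mathbf v_{i+1})=1$. Hence $G(a,b)$ is a winding game, and CFP selects

$$\mathbf x^*=(f,f,1,1)/(2+2f).$$

The equilibrium set $L$ is given by $x_1+x_4=x_2+x_3=\frac12$ and $(a+1)x_4=1+(b-1)x_3$. It is a segment on which $x_3$ is an affine coordinate running through $[0,\frac12]$.

**Theorem 3** *For every $\eta>0$ there are a game $G(a,b)$, a nonempty open interval $W\subset(0,1)$, and a segment $\Lambda\subset L$ with the following properties.*

*(a) The length of $\Lambda$ is positive and at least $1-\eta$ times that of $L$, and $\mathbf x^*\notin\Lambda$.*

*(b) Let $t_0\ge1$ be any initial weight. For almost every initial belief in the nonempty, relatively open set*

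$$\Omega(t_0)=\{\mathbf x\in S_4:\ t_0(x_1-x_2-x_3+x_4)\in W+\mathbb Z\},$$

*the DFP path is tie-free, satisfies $\operatorname{dist}(\mathbf x(t),L)=O(1/t)$, and has limit set $\Lambda$.*

The idea is that the second coordinate of $Y(t)$ changes by $\pm1$ at each step, so its fractional part $\theta$ is constant. For each $\theta$ we get a one-dimensional return map. We choose $a$ and $b$ so that, for a whole interval of values of $\theta$, every tie-free orbit ends up in a copy of the same map (3).

Fix integers $K\ge M\ge2$. Define three words in the letters $1,2,3,4$, with exponents denoting repetition:

$$r_0=1^2\,2^3\,4,\qquad r_1=1^3\,2^4\,4,\qquad r_2=1^4\,2^5\,3^M\,4^{M+1}.$$

Their lengths are $6$, $8$ and $2M+10$. From them form

$$\alpha=r_1(r_1r_0)^{K-1}r_1(r_1r_0)^Kr_2r_0,\qquad \gamma=r_1(r_1r_0)^K(r_2r_0)^K,\qquad \beta=\gamma\,r_2r_0 .\tag{4}$$

Given $\lambda_0>\lambda_1>\lambda_2>0$, put

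$$c=\lambda_0-\lambda_1,\qquad \varepsilon=2K\lambda_0+\lambda_1-\lambda_2 .$$

Since $2K\varepsilon-c>0$, we can rescale the three numbers so that

$$2K\varepsilon=1+c.\tag{5}$$

The game is then defined by

$$a=6+\varepsilon,\qquad f=(1-\varepsilon-\lambda_0)/M,\qquad b=a-2f.\tag{6}$$

We have $4c<4\lambda_0<\varepsilon$, so (5) gives $(2K-\frac14)\varepsilon<1$. It follows that $(M+1)\varepsilon+\lambda_0<(M+\frac54)\varepsilon<1$. Thus

$$0<4c<4\lambda_0<\varepsilon<f<\tfrac12 ,\tag{7}$$

and in particular $a>b>1$. Finally, let $W$ be the set of $\theta$ for which $q=\sigma(1-\theta)-3$ satisfies

$$2+\varepsilon+\lambda_0<q<2+f+\lambda_0 .\tag{8}$$

This is an open interval of length $(f-\varepsilon)/\sigma$. It lies in $(0,1)$ because $5+f+\lambda_0<6+\varepsilon-f=\sigma$.

**Lemma 1** *In the game (6), consider a tie-free DFP path for which the second coordinate of $Y(t_0)$ has fractional part $\theta\in W$. Then $Y(t)$ reaches a point $(3-\lambda_0+y,\ \theta)$ with $|y|<\lambda_0$. From any such point, the path plays the word that the map (3), with the words (4), writes at $y$, and arrives at $(3-\lambda_0+T(y),\ \theta)$.*

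*Proof* See appendix.

*Proof of Theorem 3* Counting letters in (4) gives

$$\rho(\alpha)=\frac{M}{2M+28K+18},\qquad \rho(\beta)>\rho(\gamma)=\frac{M}{2M+30+8/K}\ge\frac{M}{2M+34}.$$

Apply Theorem 2 to these words, with $\delta$ so small that

$$s_0<\frac{M}{2M+28K}<\frac{M}{2M+34}<s_1.\tag{9}$$

Rescale the resulting $\lambda_0,\lambda_1,\lambda_2$ to satisfy (5), and define the game and $W$ by (6) and (8). Put $\Lambda=\{\mathbf x\in L:s_0\le x_3\le s_1\}$.

By (2), $Y(t)-Y(t_0)$ lies in a fixed countable set. Ties can therefore occur only if $Y(t_0)$ lies on one of countably many lines. For the same reason, the number $y$ in Lemma 1 differs from the first coordinate of $Y(t_0)$ by an element of a fixed countable set. Preimages in $S_4$ of planar null sets under $t_0V$ are null. So for almost every belief in $\Omega(t_0)$, the path is tie-free and $y$ avoids the exceptional set of Theorem 2.

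For such a path, Lemma 1 shows that $Y(t)$ is bounded. Hence $\operatorname{dist}(\mathbf x(t),L)=O(1/t)$ by (1). After finitely many periods, the moves are those written by the orbit of $y$. By Theorem 2 the accumulation points of $x_3(t)$ form the interval $[s_0,s_1]$, so the limit set is $\Lambda$.

The moves eventually consist of the words $r_0,r_1,r_2$, and $fM<1$. Therefore

$$s_1\le\frac{M}{2M+10}<\frac{M}{2M+2fM}=x_3^*,$$

which shows that $\mathbf x^*\notin\Lambda$. Finally, take $M$ large and then $K/M$ large. By (9), $s_0$ and $s_1$ are then as close as we like to $0$ and $\frac12$. □

### 4.1 Example 1: Heavy Initial Beliefs

Only the last step of the proof needed large $M$. Take $M=2$ and let $K\to\infty$. Then $\varepsilon\to0$, $f\to\frac12$ and $\sigma\to\frac{11}2$, so the length of $W$ tends to $\frac1{11}$.

Under the uniform distribution on $S_4$, the variable $x_1-x_2-x_3+x_4$ has a density. Hence the relative volume of $\Omega(t_0)$ tends to the length of $W$ as $t_0\to\infty$. So there is a single 4×4 winding game in which, for every sufficiently large initial weight, more than 9% of all initial beliefs give tie-free paths that do not converge. Making the steps small does not restore the behavior of CFP.

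### 4.2 Example 2: Most Initial Beliefs

Take a game from Theorem 3. Subdivide $C_1$ into $n_1-1$ cones and $C_2$ into $n_2-1$ cones. Give each new cone its own strategy, with vector $\mathbf v_1$ or $\mathbf v_2$ respectively. Conditions (ii) and (iii) persist, so by the remark in Section 2.2 we obtain a winding game with $n_1+n_2$ strategies. The recursion (2) is unchanged, and ties still occur only for a null set of beliefs.

For a uniformly distributed belief, the second coordinate of $V\mathbf x$ is $2B-1$, where $B$ has the beta distribution with parameters $n_1,n_2$. For suitable large $n_1$ and $n_2$, it lies in $W$ with probability greater than $1-\eta$. Thus for every $\eta>0$ there is a winding game in which, with $t_0=1$, a fraction of more than $1-\eta$ of all initial beliefs give tie-free paths that do not converge.

### 4.3 Example 3: An Open Set of Games

Convergence to an equilibrium other than $\mathbf x^*$ needs no special choice of payoffs within the class. Let

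$$\mathbf v_1=(-1,1),\quad \mathbf v_2=(-1,-23),\quad \mathbf v_3=(-\tfrac{11}2,-23),\quad \mathbf v_4=(\tfrac12,1),$$

and let $R_1,\dots,R_4$ have the directions $\mathbf v_1-\mathbf v_2$, $\mathbf v_3-\mathbf v_2$, $\mathbf v_3-\mathbf v_4$, $\mathbf v_4-\mathbf v_1$. Conditions (ii) and (iii) hold for these vectors and for all nearby ones.

Suppose strategy 2 is played at a point of the box $[-1,0]\times[1,14]$. The next point lies in $[-2,-1]\times[-22,-9]$, which is interior to $C_4$. Strategy 4 is played until strategy 1 takes over, at a point of $[\frac52,\frac{21}2]\times[0,1]$. Strategy 2 then takes over at a point of $[-1,0]\times[\frac52,\frac{25}2]$, so we are back in the box.

This argument survives small perturbations of the four vectors. After a linear change of coordinates close to the identity, $C_1$ is again the positive quadrant and $\mathbf v_1=(-1,1)$. The range $[-1,0]$ is then unchanged, and the remaining inclusions have room to spare.

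With $t_0=1$, the beliefs with $V\mathbf x\in(0,1)^2$ form a nonempty open set and lead into the interior of the box in one step. From then on $Y(t)$ is bounded and strategy 3 is never played, however ties are broken. Hence in all these games the corresponding paths converge to the unique equilibrium with $x_3=0$, whereas $\mathbf x^*$ is completely mixed.

## 5 Symmetric Zero-Sum Games

Berger's principal application is to zero-sum games, and there his conclusion does carry over. Let $A$ be skew-symmetric, with a set of completely mixed equilibria of codimension 2. Suppose that each pure strategy is the unique best response to some mixed strategy. These assumptions hold in every zero-sum winding game.

The completely mixed equilibria are the interior points of $S_n$ in the kernel of $A$, so $A$ has rank 2. We can therefore write $a_{ij}=\det(\mathbf v_j,\mathbf v_i)$, which gives $(A\mathbf x)_i=\det(V\mathbf x,\mathbf v_i)$. By our assumptions, the $\mathbf v_i$ are the distinct vertices of a convex polygon with the origin in its interior. Numbering them counterclockwise, we obtain a winding game with

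$$H(Y)=\max_i\det(Y,\mathbf v_i).$$

Now $H$ is convex, and overshooting a ray can only increase it.

**Proposition 1** *Consider a symmetric zero-sum game whose completely mixed equilibria form a set of codimension 2, and in which each pure strategy is somewhere the unique best response. Then every DFP path, with any tie-breaking, satisfies $|\mathbf x(t)-\mathbf x^*|=O(t^{-1/2})$.*

*Proof* See appendix.

In the 4×4 game displayed in Section 5 of Berger (2012), for instance, all DFP paths converge to the barycenter.

## 6 Summary

In winding games, discrete fictitious play always approaches the equilibrium set, and in the zero-sum case it selects the same equilibrium as the continuous process. The parallel property alone does not suffice for this. With four strategies, the discrete process can converge to another equilibrium on an open set of winding games. For suitable irrational payoffs, almost all paths from an open set of beliefs accumulate on nearly the whole segment of equilibria. With more strategies, the nonconvergent paths can start from all but an arbitrarily small part of the simplex. We do not know whether this remaining part can have measure zero.

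## 7 Appendix

### 7.1 Proof of Theorem 1

The count in part (a) is of the kind used for zero-sum games by Bailey and Piliouras (2019) and Abernethy et al. (2021).

Call a step of (2) with $i(t)=i$ *regular* if $Y(t+1)\in C_i$, and a *crossing* otherwise. Regular steps preserve $H$. Every step changes $H$ by $O(1)$, since $H$ is Lipschitz.

The cone $C_i$ is given by $\det(\mathbf p_{i-1},Y)\ge0$ and $\det(Y,\mathbf p_i)\ge0$. Playing $i$ raises the first determinant by 1 and lowers the second by 1. A crossing from $C_i$ at level $H=h$ therefore ends at a point $Y=h\mathbf p_i+\kappa\mathbf v_i$ with $0<\kappa\le1$. There

$$\det(\mathbf p_i,Y)=\kappa>0,\qquad \det(Y,\mathbf p_{i+1})=h\tau_{i+1}+O(1).$$

If $h$ exceeds a suitable constant $h_0$, this point is interior to $C_{i+1}$, and at least $h\tau_{i+1}/2$ regular steps follow.

(a) A crossing at level $h>h_0$ increases $H^2$ by at most $O(h)$, which we charge to the regular steps that follow it. Any other step increases $H^2$ by at most $O(1)$. Treating the last crossing before time $t$ separately, we get $H(Y(t))^2\le O(t)+O(H(Y(t)))$. Hence $|Y(t)|=O(\sqrt t)$, and (1) gives the rate. For $n=3$ we have $L=\{\mathbf x^*\}$.

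(b) Let $\Phi:\mathbb R^2\to\mathbb R^n$ be the continuous map that is linear on each cone and has

$$\Phi(\mathbf p_i)=\sum_{j=1}^{i}\tau_j(\mathbf e_j-\mathbf x^*),\qquad i=1,\dots,n.$$

Note that $\Phi(\mathbf p_n)=0$. The linear map $\Phi_i$ that agrees with $\Phi$ on $C_i$ therefore satisfies $\Phi_i(\mathbf v_i)=\mathbf e_i-\mathbf x^*$ for every $i$. Put $E(t)=(\Phi-\Phi_{i(t)})(Y(t+1))$. Then

$$\Phi(Y(t+1))-\Phi(Y(t))=\mathbf e_{i(t)}-\mathbf x^*+E(t),$$

and summation yields

$$t(\mathbf x(t)-\mathbf x^*)=\Phi(Y(t))-\sum_{s<t}E(s)+\text{const}.\tag{10}$$

The errors $E(s)$ are bounded, because $\Phi$ is Lipschitz, and they vanish at regular steps. If $|Y(t)|\to\infty$, the gaps between crossings tend to infinity, so the sum is $o(t)$. Since $\Phi(Y(t))=O(\sqrt t)$, we obtain $\mathbf x(t)\to\mathbf x^*$.

(c) The linear form $(A\mathbf x)_i-(A\mathbf x)_{i+1}$ is not identically zero. It vanishes on a relatively open piece of the hyperplane $\det(\mathbf p_i,V\mathbf x)=0$ in $S_n$, so it is a nonzero multiple of $\det(\mathbf p_i,V\mathbf x)$. For $i=1,2$ these forms provide linear coordinates on the plane in which all $\mathbf v_j$ are rational. Hence $Y(t)$ stays in a translate of a lattice.

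If no value of $Y(t)$ is repeated, then $|Y(t)|\to\infty$ and (b) applies. If a value is repeated, a tie-free path has eventually periodic moves and therefore converges. By (a), its limit lies in $L$. □

### 7.2 Proof of Theorem 2

*The words.* Fix an integer $D>2/\delta$. Starting from $(\alpha_0,\beta_0,\gamma_0)=(\alpha,\beta,\gamma)$, define recursively

$$m_j=\sum_{i\le j}\big(|\beta_i|+|\gamma_i|\big),\qquad k_j=D\,4^jm_j,$$

$$\alpha_{j+1}=\beta_j\gamma_j,\qquad \beta_{j+1}=\gamma_j\alpha_j^{k_j+1},\qquad \gamma_{j+1}=\gamma_j\alpha_j^{k_j}.$$

The shares of $\beta_{j+1}$ and $\gamma_{j+1}$, and hence that of $\alpha_{j+2}$, differ from $\rho(\alpha_j)$ by at most

$$|\gamma_j|/k_j\le4^{-j}/D.\tag{11}$$

So $\rho(\alpha_j)$ has a limit $s_0$ along even $j$ and a limit $s_1$ along odd $j$. These limits satisfy the required inequalities.

*The lengths.* We need positive numbers $\lambda_j$ with

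$$\lambda_j=(2k_j+1)\lambda_{j+1}+\lambda_{j+2}-\lambda_{j+3},\qquad 2k_j+1\le\frac{\lambda_j}{\lambda_{j+1}}\le2k_j+2.\tag{12}$$

For any $N$, solve the recursion backwards from $(\lambda_N,\lambda_{N+1},\lambda_{N+2})=(1,0,0)$. By induction, the solution is nonincreasing and satisfies the inequalities for $j<N$. Normalize it to $\lambda_0=1$ and let $N\to\infty$ along a diagonal subsequence. The limit is positive and satisfies (12).

*Inducing.* Let $T_j$ be the map (3) on $J_j=(-\lambda_j,\lambda_j)$, with parameters $\lambda_j,\lambda_{j+1},\lambda_{j+2}$ and words $\alpha_j,\beta_j,\gamma_j$. We claim that each step of $T_{j+1}$ is a succession of steps of $T_j$ which together write the same word.

If $y\in(\lambda_{j+2},\lambda_{j+1})$, then $T_j$ writes $\beta_j$ and moves $y$ to a negative point. It next writes $\gamma_j$ and arrives at $y-2\lambda_{j+2}$. This is the first branch of $T_{j+1}$.

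If $y\in(-\lambda_{j+1},\lambda_{j+2})$, then $T_j$ writes $\gamma_j$ and, by (12), moves $y$ to $y+(2k_j+1)\lambda_{j+1}-\lambda_{j+3}$. Since $y+3\lambda_{j+1}-\lambda_{j+3}>\lambda_{j+1}$, the next $k_j$ steps write $\alpha_j$. They end at $y+\lambda_{j+1}-\lambda_{j+3}$. For $y<\lambda_{j+3}$ this is the third branch of $T_{j+1}$. For $y>\lambda_{j+3}$ one more step writes $\alpha_j$ and ends at $y-\lambda_{j+1}-\lambda_{j+3}$, which is the second branch. This proves the claim.

*Typical orbits.* Let $y_0$ be uniformly distributed on $J_0$, and discard the countably many points whose orbits are not defined forever. Pass from $y_j\in J_j$ to $y_{j+1}\in J_{j+1}$ as follows. If $y_j<-\lambda_{j+1}$, apply the third branch of $T_j$ once. In either case, then apply the first branch as long as the point exceeds $\lambda_{j+1}$. We also discard the countably many $y_0$ for which some $y_j$ equals $-\lambda_{j+1}$.

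This passage writes $\gamma_j^{e_j}\alpha_j^{d_j}$, where $e_j\in\{0,1\}$ and, by (12), $0\le d_j\le k_j+1$. So for every $j$, the sequence written from $y_0$ begins with

$$\gamma_0^{e_0}\alpha_0^{d_0}\;\gamma_1^{e_1}\alpha_1^{d_1}\cdots\gamma_j^{e_j}\alpha_j^{d_j}.\tag{13}$$

There are at most $2k_j+4$ pairs $(e_j,d_j)$. On the set of points $y_j$ belonging to a given pair, the passage is a translation into $J_{j+1}$. In particular this set has measure at most $2\lambda_{j+1}$.

Suppose $y_j$ has a density bounded by $B_j/(2\lambda_j)$. By (12), $y_{j+1}$ then has a density bounded by $B_{j+1}/(2\lambda_{j+1})$, where

$$B_{j+1}=B_j\,\frac{2k_j+4}{2k_j+1}.$$

Since $B_0=1$ and $\sum1/k_j<\infty$, the $B_j$ have a common bound $B$. Consequently

$$\Pr(d_j<2^jm_j)\le 2\cdot2^jm_j\cdot2\lambda_{j+1}\cdot\frac{B}{2\lambda_j}\le\frac{B\,2^jm_j}{k_j}\le B\,2^{-j}.$$

By the Borel–Cantelli lemma, almost surely $d_j\ge2^jm_j$ for all large $j$.

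*The shares.* We have $|\gamma_i^{e_i}\alpha_i^{d_i}|\le|\beta_{i+1}|$, so the part of (13) before $\alpha_j^{d_j}$ has length at most $m_j$. Thus almost surely, for large $j$, the share of (13) differs from $\rho(\alpha_j)$ by at most $2^{-j}$. Both $s_0$ and $s_1$ are therefore accumulation points. So is every number between them, because the differences between the shares of consecutive initial segments tend to zero.

Conversely, for each $j$ the sequence is, after a finite prefix, a concatenation of the words $\alpha_j,\beta_j,\gamma_j$. All accumulation points lie between the smallest and the largest share of these three words. By (11), these bounds tend to $\min(s_0,s_1)$ and $\max(s_0,s_1)$. □

### 7.3 Proof of Lemma 1

*The return map.* Write $Y=(u,w)$. Start at $(u,\theta)$ with $u>0$, and put $\nu=\lceil u\rceil$. Since the path is tie-free, $u$ is not an integer. Strategy 1 is played $\nu$ times and then strategy 2 is played $\nu+1$ times, which leads to $(u-2\nu-1,\ \theta-1)$.

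Each play of 3 or 4 lowers the linear form $\sigma w-u$ by $f$. Strategy 3 is played as long as this form is positive, say $\mu\ge0$ times. Then strategy 4 is played $\mu+1$ times. The path arrives at

$$(u-2\nu-1+a+2f\mu,\ \theta).$$

Here the first coordinate is positive, because the form is negative. We call this sequence of moves a *round*. The same description shows that, wherever the path starts, it reaches the starting point of a round.

Put $z=u-2>-2$ and $g=2\lceil z\rceil-z$, so that $\lceil z\rceil<g<\lceil z\rceil+1$. A round sends $z$ to

$$F(z)=1+\varepsilon-g+2f\mu,\qquad \mu=\max\{0,\lceil(g-q)/f\rceil\}.$$

By (7) and (8) we have $2<q<3$. For $z<1$ we have $g<2$, so $\mu=0$. For $z\in(1,1+\varepsilon)$ we have $3-\varepsilon<g<3$. Then (6) and (8) give $(M-1)f<g-q<Mf$, so $\mu=M$. Hence

$$F(z)=\begin{cases}
z+1+\varepsilon&\text{on }(-1,0),\text{ with moves }r_0,\\
z-1+\varepsilon&\text{on }(0,1),\text{ with moves }r_1,\\
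z-1-\varepsilon-2\lambda_0&\text{on }(1,1+\varepsilon),\text{ with moves }r_2 .
\end{cases}\tag{14}$$

We will use two consequences of (14).

(A) From $z\in(0,1-\varepsilon)$, the path plays $r_1r_0$ and arrives at $z+2\varepsilon$.

(B) From $z\in(1,1+\varepsilon)$, the path plays $r_2r_0$ and arrives at $z-2\lambda_0$.

*Every orbit reaches $(-1,1)$.* If $\mu\ge1$, then $\max\{f,g-q\}\le f\mu<g-q+f$. So

$$1+\varepsilon-q+f\le F(z)<1+\varepsilon+2f+g-2q,$$

and (7) and (8) give

$$-1<F(z)<g-q.\tag{15}$$

If $z>2$, then $g>3>q$, so (15) applies and shows that $\lceil z\rceil$ decreases. Thus the orbit reaches $(-2,2)$. By (15), $F$ maps $(1,4-q)$ into $(-1,1)$, and it maps $(2,3)$ into $(-1,4-q)$. Every orbit that meets one of these intervals therefore reaches $(-1,1)$.

Apart from points that give ties, there remain $(-2,-1)$ and $(4-q,2)$, on which $\mu=0$. On the first, $F(z)=z+3+\varepsilon\in(1,3)$. On the second, $F(z)=z-3+\varepsilon\in(-2,0)$. An orbit avoiding $(-1,1)$ would have to alternate between these two intervals forever, gaining $2\varepsilon$ every two rounds. This is impossible.

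*Every orbit reaches $(1-2\lambda_0,1)$.* On $(-1,1)$ we have $F(z)\in(-1+\varepsilon,1+\varepsilon)$ and $F(z)\equiv z+1+\varepsilon \pmod 2$. Suppose that an orbit starting in $(-1,1)$ never enters $(1,1+\varepsilon)$. After one round it then stays in $(-1+\varepsilon,1)$, so modulo 2 it avoids an arc of length $\varepsilon$. But by (5), every $4K$ rounds add $2c$ modulo 2, and $0<2c<\varepsilon$. This is a contradiction. So the orbit enters $(1,1+\varepsilon)$, and (B) carries it into $(1-2\lambda_0,1)$. This proves the first assertion of the lemma.

*The induced map.* Let $z=1-\lambda_0+y$ with $|y|<\lambda_0$. The first round is $r_1$ and leads to $y-\lambda_0+\varepsilon\in(0,\varepsilon)$. Now (A) applies $K-1$ times, since the starting points are less than $(2K-3)\varepsilon=1+c-3\varepsilon<1-\varepsilon$. By (5) we arrive at $1-\varepsilon+y-\lambda_1\in(0,1)$. One more round $r_1$ leads to $y-\lambda_1$. The moves so far are $r_1(r_1r_0)^{K-1}r_1$.

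Suppose $y>\lambda_1$. Then $y-\lambda_1\in(0,c)$. Rule (A) applies $K$ times, since the starting points are less than $1+2c-2\varepsilon<1-\varepsilon$. We arrive at $1+c+y-\lambda_1\in(1,1+\varepsilon)$, and (B) leads to

$$1-\lambda_0+(y-2\lambda_1).$$

The moves form the word $\alpha$.

Suppose $y<\lambda_1$. Then $y-\lambda_1\in(-2\lambda_0,0)$, and a round $r_0$ leads to

$$1+\varepsilon+y-\lambda_1=1+2K\lambda_0+y-\lambda_2\in(1,1+\varepsilon).$$

Since $2\lambda_0+y-\lambda_2>0$, rule (B) applies $K$ times. We arrive at

$$1+y-\lambda_2=1-\lambda_0+(y+\lambda_0-\lambda_2),$$

and the moves form the word $\gamma$. If $y<\lambda_2$, this is the third branch of (3). If $y>\lambda_2$, then (B) applies once more. The moves then form $\beta$, and we arrive at $1-\lambda_0+(y-\lambda_0-\lambda_2)$.

The values $y=\lambda_1$ and $y=\lambda_2$ lead to integer values of $z$, so they do not occur on a tie-free path. □

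### 7.4 Proof of Proposition 1

We use $\Phi$, $\Phi_i$ and $E(t)$ from Section 7.1. For fixed $i$, the function $H(Y)-\det(Y,\mathbf v_i)$ is nonnegative and linear on each cone. It vanishes at $\mathbf p_j$ only for $j=i-1$ and $j=i$, and at these two points $\Phi-\Phi_i$ vanishes as well. So there is a constant $B$ such that

$$|(\Phi-\Phi_i)(Y)|\le B\,\big(H(Y)-\det(Y,\mathbf v_i)\big)$$

for every $i$ and every $Y\in\{\mathbf p_1,\dots,\mathbf p_n\}$. By linearity on each cone and the triangle inequality, this holds for all $Y$.

Take $i=i(t)$ and $Y=Y(t+1)$. Since $\det(Y(t+1),\mathbf v_i)=H(Y(t))$, we get

$$|E(t)|\le B\,\big(H(Y(t+1))-H(Y(t))\big).$$

The right-hand sides telescope. Hence (10) and the bound $|Y(t)|=O(\sqrt t)$ give $t\,|\mathbf x(t)-\mathbf x^*|=O(\sqrt t)$. □
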